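\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Xb}{\widetilde{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osd}{OSD}
\DeclareMathOperator{\isd}{ISD}

\title{Scaling Dimension up to Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{An Approximation Scheme for Any Fixed Number of Ordinal and Interordinal Scales}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The ordinal and interordinal scaling dimensions count the many-valued
attributes needed to derive a formal context exactly. Measured data is
rarely exact, and Ganter, Hanika and Hirth asked whether an approximate
version is tractable. We answer this for the error that counts wrong
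entries of the cross table. For every fixed number of ordinal and
interordinal scales and every fixed $\eps>0$, a randomized
polynomial-time algorithm finds a scaling whose error is at most
$1+\eps$ times the smallest possible. Nothing is assumed about the
data, and the algorithm itself decides which attributes belong to which
scale. We also show that the problem becomes NP-hard if one asks for
the exact optimum, lets the number of scales grow, or admits views.
\end{abstract}
\begin{keywords}
Formal Concept Analysis, Conceptual Scaling, Scaling Dimension, Feature
Compression, Segmented Nestedness, Approximation Scheme
\end{keywords}

\section{Introduction}

A large cross table may be the product of a few ordered features.
Ganter, Hanika and Hirth~\cite{GHH} made this precise with the
\emph{scaling dimension}, and characterized it for ordinal and for
interordinal scales. Their notion is sensitive to noise, since a few
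wrong crosses can make many attribute extents incomparable. They left
open whether it can be approximated efficiently when some error is
permitted. We take as the error the number of wrong entries, as is
customary since Guttman~\cite{Guttman}. The task is then to find the
table with $d$ ordered features that best explains a given context.

Parts of this task have been studied under other names. For one ordinal
scale it is \emph{bipartite chain editing}, which is
NP-hard~\cite{DDLS} and is used for ranking~\cite{SB}. That case is the
feedback arc set problem in bipartite tournaments, for which van
Zuylen~\cite{vZ} gave a $4$-approximation. For several ordinal scales
it is the \emph{segmented nestedness} of Mannila and Terzi~\cite{MT},
with errors of both kinds counted. They proposed heuristics, and we
know of no earlier constant-factor approximation even for two scales.
There are approximation schemes for ranking tournaments~\cite{KS} and
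for binary matrices of bounded rank~\cite{Ban,Fomin}. The former seek a
single order, and the latter a bounded number of distinct columns,
whereas we seek several orders, each with as many columns as there are
objects. When arbitrary scales are part of the input, already the exact
scaling dimension is NP-hard~\cite{HHSH}.

We prove that for every fixed number of ordinal and interordinal scales
the least error can be approximated within any factor $1+\eps$ in
randomized polynomial time (Theorem~\ref{thm:main}). The main obstacle
is that the distribution of the attributes over the scales is unknown.
Two scales may compete for the same attributes, and one of them may
serve so few that sampling does not find them. We therefore construct a
\emph{single} family of polynomially many sets which, for any fixed
selection of attributes, is likely to contain a nearly optimal chain
(Proposition~\ref{prop:family}). Dynamic programming then selects all
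chains at once. We use random pivots as in~\cite{ACN}, the random sign
sketches of~\cite{AMS}, and shifted grids as in~\cite{HM,Arora}. The new
step is a rounding that keeps a chain exactly nested while making each
of its members describable by logarithmically many bits.

\section{Formal contexts derived up to errors}

We use the notation of~\cite{GW}. A formal context $\K=(G,M,I)$ is
always finite, with $n:=|G|\ge2$, and $m'\subseteq G$ is the extent of
the attribute $m$. A \textbf{maximal chain} is a sequence
$X(0)\subseteq\dots\subseteq X(n)$ of subsets of $G$ with $|X(t)|=t$.
Its members are the initial segments of a linear order on $G$.

\subsection{Scalings and their error}

Consider a many-valued attribute with linearly ordered values, none of
them missing. Plain ordinal scaling turns it into attributes whose
extents form a chain, and interordinal scaling adds the complements of
these extents. Breaking ties only enlarges the chain. This suggests the
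following definition.

\begin{definition}[Error of a Scaling]
A \textbf{scaling} of type $(d_1,d_2)$ consists of $d=d_1+d_2\ge1$
maximal chains, of which $d_1$ are called ordinal and $d_2$
interordinal. Its \textbf{attribute extents} are the members of all its
chains and the complements of the members of its interordinal chains.
The \textbf{error} of $m\in M$ is the minimum of $|m'\sd A|$ over these
attribute extents $A$. The error of the scaling is the sum of these
errors, and $\err_{d_1,d_2}(\K)$ is the least error of a scaling of
type $(d_1,d_2)$.
\end{definition}

Thus we count the entries that must be flipped until every column of
$\K$ is a column of one context derived from $d$ many-valued
attributes.

\subsection{Scaling dimension with a tolerance}

\begin{definition}
For $e\ge0$ let $\osd_e(\K)$ be the least $d$ with
$\err_{d,0}(\K)\le e$, and let $\isd_e(\K)$ be the least $d$ with
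$\err_{0,d}(\K)\le e$.
\end{definition}

By~\cite{GHH}, the ordinal scaling dimension is the least number of
chains covering the meet-irreducible extents. The interordinal scaling
dimension, when defined, is the least number of extent ladders covering
them, a ladder being a chain of extents together with their
complements. So for a nontrivial context without reducible attributes,
$\osd_0$ and $\isd_0$ are these two dimensions. For $e>0$ it matters
that each attribute is compared with a single derived attribute and not
with an intersection of several. Proposition~\ref{prop:limits} shows
that otherwise no approximation is possible unless P${}={}$NP.

\section{Candidate extents}\label{sec:candidates}

In this section an integer $D\ge1$ and a rational $0<\eps\le1$ are
fixed, and the constants in $O(\cdot)$ depend only on them. Put
$\delta:=\eps/1000$ and $\kappa:=\delta^2/D$. Logarithms are binary.

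We are given maximal chains $\Lambda_1,\dots,\Lambda_D$, the
\textbf{lanes}, and a list $\LL$ of triples $(C,Y,j)$ with
$C\subseteq G$ and $Y\in\Lambda_j$. Repetitions are allowed in both.
One may think of $C$ as an attribute extent and of $Y$ as a known
approximation of it. Let $a_g$ be the number of entries with
$g\in C\sd Y$, and let $z:=n+|\LL|$.

\begin{definition}
A sequence $(C_r,Y_r,j_r)$, $1\le r\le N$, using each entry of $\LL$ at
most once is \textbf{sorted} if $r<r'$ and $j_r=j_{r'}$ imply
$Y_r\subseteq Y_{r'}$. We call $j_r$ the lane of the \textbf{position}
$r$. The \textbf{cost} of sets $X_1\subseteq\dots\subseteq X_N$ is
$\sum_r|C_r\sd X_r|$, and $\mathrm{opt}$ is the least possible cost.
\end{definition}

Fix a sorted sequence with $N\ge1$. We shall construct nested sets of
nearly optimal cost that have short descriptions. The construction uses
the sequence, which the algorithm does not know. The algorithm only
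tries all short descriptions.

Nested sets correspond to one \textbf{threshold} $x\in\{0,\dots,N\}$
per object, with $g\in X_r$ iff $r>x$. The object $g$ then contributes
\[
\varphi_g(x):=|\{r\le x\mid g\in C_r\}|+|\{r>x\mid g\notin C_r\}|
\]
to the cost. Let $\tau_g$ minimize $\varphi_g$, and put
\[
X^*_r:=\{g\mid\tau_g<r\},\qquad \sigma_g:=\varphi_g(\tau_g)+a_g,\qquad
\sigma:=\sum_g\sigma_g=\mathrm{opt}+\sum_g a_g .
\]
At most $\sigma_g$ positions $r$ have $g\in Y_r\sd X^*_r$. The function
$\varphi_g$ changes by one in each step, and each position between two
thresholds is an error for one of them. Hence
\begin{equation}\label{eq:phi}
|x-\tau_g|-\sigma_g\le\varphi_g(x)\le\varphi_g(\tau_g)+|x-\tau_g| .
\end{equation}

\subsection{A tree of separators}

\subsubsection{Cuts.}
We build a random binary tree. Its nodes are intervals $J=(u,v]$ of
positions, the root is $(0,N]$, and the leaves are singletons. The
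thresholds of $J$ are $u,\dots,v$. For $|J|\ge2$ call $c\in J$
\emph{admissible} if $|J|/4\le c-u\le3|J|/4$ and if, in each
subinterval of $J$ that begins or ends with $c$, at least a fraction
$1/(16D)$ of the positions have lane $j_c$.

At least $|J|/3$ positions satisfy the first condition, and at most
$|J|/8$ violate the second. Indeed, consider the positions of lane $j$
that begin a subinterval in which this lane is too rare. Choosing such
intervals greedily from the left covers these positions by disjoint
intervals, so there are at most $|J|/(16D)$ of them. The same holds for
each lane and both directions. Thus at least $|J|/5$ positions are
admissible. We choose one of them uniformly as the \textbf{cut} $c$ of
$J$. The children of $J$ are $J^-:=(u,c]$ and $J^+:=(c,v]$.

A child has between $1/4$ and $3/4$ of the size of its parent. So the
depth is $O(\log z)$. On any path, the sizes that are at most $x$ sum
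to at most $4x$, and the reciprocals of the sizes that are at least $x$
sum to at most $4/x$. In particular, for each position $c$,
\begin{equation}\label{eq:cut}
\Pr[\,c\text{ is the cut of a node of size}\ge x\,]\le 20/x .
\end{equation}

\subsubsection{Marks and gates.}
Let $J$ be an inner node and $h:=\lceil\kappa|J|\rceil$. In each lane
and each child, \textbf{mark} every $h$-th position of the lane,
counting away from the cut. Mark $c$ as well. There are at most
$s:=1+1/\kappa$ marks. The \textbf{pattern} of $g$ is the set of marks
$q$ with $g\in Y_q$. As the sequence is sorted, the pattern determines
whether $g\in Y_r$ for all but $2D(h-1)\le2\delta^2|J|$ positions
$r\in J$.

For the lane $j_c$, both the \textbf{right gate} and the \textbf{left
gate} are $c$. For any other lane, the right gate is its first mark in
$J^+$ and the left gate is its last mark in $J^-$, as far as these
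exist. Put $\Delta_J(r):=c-r+1$ for $r\in J^-$ and $\Delta_J(r):=r-c$
for $r\in J^+$. Admissibility and the choice of $h$ give:
\begin{itemize}
\item[(G)] If $r\in J^-$ and $q$ is a right gate, then at least
$\kappa\Delta_J(r)$ positions in $[r,q]$ have lane $j_q$. The same
holds for $r\in J^+$, a left gate $q$ and $[q,r]$.
\end{itemize}

\subsubsection{Signatures.}
Let $k$ be a large constant, chosen below. For each depth draw $k$
independent uniform vectors $\xi^1,\dots,\xi^k\in\{\pm1\}^{\LL}$. A
node uses the vectors of its depth. Let $w_g\in\{0,\pm1\}^{\LL}$ have
the value $1_C(g)-1_Y(g)$ at the entry $(C,Y,j)$, so that
$\|w_g\|^2=a_g$. Let $\nu_J$ be the power of two with
$|J|\le\nu_J^2<4|J|$. Call $g$ \textbf{noisy} at $J$ if
$a_g>\delta^2\nu_J^2/4$. The \textbf{signature} of $g$ records whether
$g$ is noisy, together with the integers
\[
y_i:=\lfloor k\langle w_g,\xi^i\rangle/\nu_J\rfloor
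\quad\text{truncated to }[-k^3,k^3],\qquad 1\le i\le k .
\]

\subsubsection{Separators.}
From pattern and signature we estimate
\[
\Phi:=\min_{u\le x\le c}\varphi_g(x)-\min_{c\le x\le v}\varphi_g(x).
\]
We only inspect the $O(1)$ thresholds $x$ of $J$ for which $x=c$ or
$\lceil\delta^2|J|\rceil$ divides $x-u$. This changes each minimum by
at most $\delta^2|J|$. If $\chi_x\in\{0,1\}^{\LL}$ indicates the
entries at the positions in $(u,x]$, then
\[
\varphi_g(x)-\varphi_g(u)=\sum_{u<r\le x}\bigl(2\cdot1_{Y_r}(g)-1\bigr)
+2\langle w_g,\chi_x\rangle .
\]
The pattern gives the sum up to $2\delta^2|J|$. We estimate
$\langle w_g,\chi_x\rangle$ by
$\nu_Jk^{-2}\sum_iy_i\langle\chi_x,\xi^i\rangle$ if $g$ is noisy, and
by $0$ otherwise. Say that $J$ \textbf{fails} $g$ if one of these last
estimates is off by more than $\delta^2|J|$. This requires $g$ to be
noisy, and hence $|J|<4a_g/\delta^2$.

Suppose $|J|\ge\delta a_g$. The variable
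$k^{-1}\sum_i\langle w_g,\xi^i\rangle\langle\chi_x,\xi^i\rangle$ has
mean $\langle w_g,\chi_x\rangle$ and variance at most
$2a_g|J|/k\le2|J|^2/(\delta k)$. Rounding changes it by at most
$2|J|/k$ in expected absolute value, and truncation occurs with
probability at most $1/(\delta k^3)$. By the inequalities of Chebyshev
and Markov we can fix $k$, depending only on $\delta$, such that
\begin{equation}\label{eq:fail}
|J|\ge\delta a_g\quad\Longrightarrow\quad
\Pr[\,J\text{ fails }g\,]\le\delta^3 .
\end{equation}
Here the tree is fixed, and only the vectors of the depth of $J$
matter.

Unless $J$ fails $g$, the resulting estimate $\widehat\Phi$ is within
$\mu:=10\delta^2|J|$ of $\Phi$. The \textbf{separator} $Z_J$ consists
of all $g$ such that
\[
\widehat\Phi<-2\mu,\qquad\text{or}\qquad
|\widehat\Phi|\le2\mu\ \text{ and }\ g\in Y_c .
\]
Membership in $Z_J$ is a function of pattern and signature. We call
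this function the \textbf{table} of $J$. It has $O(1)$ entries. We say
that $g$ \textbf{moves} to $J^-$ if $g\in Z_J$, and to $J^+$ otherwise.

\begin{lemma}\label{lem:sep}
Suppose that $J$ does not fail $g$.
\begin{enumerate}
\item[(i)] The move of $g$ raises the minimum of $\varphi_g$ over the
thresholds of the current node by at most $30\delta^2|J|$.
\item[(ii)] If $|J|\ge\sigma_g/\delta$ and $g\in Z_J\sd X^*_c$, then
$g\in Y_c\sd X^*_c$ and $|c-\tau_g|\le3\delta|J|$.
\item[(iii)] Let $g$ not be noisy. If $g\in Y_q$ for all right gates
$q$, then $g\in Z_J$. If $g\notin Y_q$ for all left gates $q$, then
$g\notin Z_J$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $|\Phi|>3\mu$, then $g$ moves to the better side.

(ii) Let $\tau_g<c$ and $g\notin Z_J$; the other case is symmetric.
Then $\Phi\ge-3\mu$. If $\tau_g<u$, then~\eqref{eq:phi} gives
$\Phi\le2\sigma_g-(c-u)\le(2\delta-\frac14)|J|<-3\mu$. So $\tau_g\ge u$,
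whence $\Phi\le0$ and $|\widehat\Phi|\le2\mu$. Therefore $g\notin Y_c$.
Moreover $\Phi\le2\sigma_g-(c-\tau_g)$ by~\eqref{eq:phi}, and so
$c-\tau_g\le2\sigma_g+3\mu\le3\delta|J|$.

(iii) In the first case $g\notin C_r$ for at most
$D(h-1)+a_g\le2\delta^2|J|$ positions $r\in J^+$. Hence
$\Phi\le2\delta^2|J|$ and $\widehat\Phi\le2\mu$. Since $g\in Y_c$, we
get $g\in Z_J$. The second case is symmetric.\qed
\end{proof}

Define nested sets $X^J_r$, $r\in J$, from the leaves upwards by
\[
X^{\{r\}}_r:=C_r,\qquad
X^J_r:=\begin{cases}X^{J^-}_r\cap Z_J&\text{if }r\in J^-,\\
X^{J^+}_r\cup Z_J&\text{if }r\in J^+.\end{cases}
\]
In other words, $g$ moves from $J$ down to a leaf and takes the better
of its two thresholds. Let $H_g$ be the sum of $|c-\tau_g|$ over all
nodes $J$ whose cut $c$ satisfies $g\in Y_c\sd X^*_c$ and
$|c-\tau_g|\le3\delta|J|$. This number depends only on the tree. A
position is a cut at most once, so~\eqref{eq:cut} gives
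$\E H_g\le60\delta\sigma_g$.

\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item[(i)] The sets $X^{(0,N]}_r$ have expected cost at most
$\mathrm{opt}+200\delta\sigma$.
\item[(ii)] For all $J$ and $g$, at most $H_g+4\sigma_g/\delta^2$
positions $r\in J$ have $g\in X^J_r\sd X^*_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
While $g$ moves down, consider the distance from $\tau_g$ to the
thresholds of the current node. It changes at a node $J$ only if
$g\in Z_J\sd X^*_c$. It then becomes $|c-\tau_g|$ and grows by at most
$|J|$.

(i) Let $f$ be the total size of the nodes on the path of $g$ that fail
$g$. Use Lemma~\ref{lem:sep}(ii) and~\eqref{eq:phi} as long as the size
is at least $\sigma_g/\delta$, and Lemma~\ref{lem:sep}(i) afterwards. A
failing node $J$ causes a loss of at most $|J|$ in either phase. So the
final threshold costs at most
\[
\varphi_g(\tau_g)+H_g+f+30\delta^2\cdot4\sigma_g/\delta .
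\]
The node reached at a given depth is independent of the vectors of that
depth. By~\eqref{eq:fail},
$\E f\le4\delta a_g+\delta^3\cdot16a_g/\delta^2\le20\delta\sigma_g$.
Now sum over $g$.

(ii) The number in question is the distance from the final threshold to
the threshold $\tau'$ of $J$ that is nearest to $\tau_g$. Nodes of size
at least $4\sigma_g/\delta^2$ do not fail $g$. If $\sigma_g\ge1$, then
by Lemma~\ref{lem:sep}(ii) the first smaller node on the path has a
threshold within $H_g$ of $\tau'$, and the claim follows. If
$\sigma_g=0$, then all separators and all $C_r$ agree with $X^*$ on
$g$.\qed
\end{proof}

\subsection{Blurring}

The set $X^{(0,N]}_r$ depends on $O(\log z)$ marked sets $Y_q$, and
naming each of them takes $\log n$ bits. This would give a family of
quasi-polynomial size. We shall instead locate the marked sets only
relative to a sample of objects, and settle the objects left in doubt
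in a way that preserves nestedness.

For each depth and each object draw an independent uniform integer
$\omega$ with $0\le\omega<2^{\lceil\log n\rceil}$. Each node $J$ will
get an integer $0\le\ell_J\le\log n$. An object is \textbf{sampled} at
$J$ if $2^{\ell_J}$ divides its number $\omega$ for the depth of $J$.
This has probability $p_J:=2^{-\ell_J}$.

Let $R\subseteq G$, let $q$ be a mark of $J$, and order $G$ by the lane
$j_q$. We write $\gap(R,q)$ for the set of all objects strictly between
the last sampled object of $R\cap Y_q$ and the first sampled object of
$R\setminus Y_q$. A bound that does not exist is omitted. The gap
contains no sampled object of $R$, and it can only shrink when $R$
grows. Knowing the sampled objects of $R$, and which of them lie in
$Y_q$, one knows the gap and, outside it, membership in $Y_q$. For $R$
fixed before the sample is drawn,
\begin{equation}\label{eq:gap}
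\E\,|R\cap\gap(R,q)|\le2(1/p_J-1).
\end{equation}

We define the \textbf{blurred} sets $\Xb^J_r$ from the leaves upwards,
starting with $\Xb^{\{r\}}_r:=C_r$. For $r\in J^-$ let
$P:=\Xb^{J^-}_r$, and let $T$ be the set of objects that are noisy at
$J$ or missing from $Y_q$ for some right gate $q$. Put
\begin{align*}
B_J(r)&:=\bigcup_{\text{right gates }q}\bigl(P\cap\gap(P,q)\bigr)\ \cup
\bigcup_{\text{marks }q}\bigl(P\cap T\cap\gap(P\cap T,q)\bigr),\\
\Xb^J_r&:=(\Xb^{J^-}_r\cap Z_J)\setminus B_J(r).
\end{align*}
For $r\in J^+$ we use the mirror image. Here
$P:=G\setminus\Xb^{J^+}_r$, the set $T$ consists of the objects that
are noisy or lie in $Y_q$ for some left gate $q$, the set $B_J(r)$ is
formed with the left gates, and
$\Xb^J_r:=\Xb^{J^+}_r\cup Z_J\cup B_J(r)$.

These sets are again nested. On $J^-$ the set $P$ grows with $r$ while
$T$ is fixed, so the gaps shrink and $\Xb^J_r$ grows. The same holds on
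$J^+$ by symmetry, and $Z_J$ lies between the two halves.

It remains to choose $\ell_J$. Let $\zeta_g(J)$ be the number of pairs
$(J',r)$ with $J'\subsetneq J$ and $g\in B_{J'}(r)$, and put
\[
b_g(J):=H_g+4\sigma_g/\delta^2+\zeta_g(J).
\]
Blurring at a node changes only the objects in its sets $B$. So
Lemma~\ref{lem:chain}(ii) gives:
\begin{itemize}
\item[(B)] For each node $J'\subsetneq J$, at most $b_g(J)$ positions
$r\in J'$ have $g\in\Xb^{J'}_r\sd X^*_r$.
\end{itemize}
Call $g$ \textbf{local} to $J$ if, for some lane, $J$ contains the
first position $r$ of this lane with $g\in Y_r$ or the last one with
$g\notin Y_r$. Let $\eta:=\delta^3/(1280sD)$. For leaves put
$\pi_J:=\ell_J:=0$, and otherwise
\[
\pi_J:=\sum_{g\text{ local to }J}\min\Bigl\{1,\frac{b_g(J)}{|J|}\Bigr\}^2
+\frac{\pi_{J^-}+\pi_{J^+}}8,\qquad
\ell_J:=\lfloor\log\max\{1,\eta\pi_J\}\rfloor .
\]
Then $\pi_J\le4n/3$, and
\begin{equation}\label{eq:rate}
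1/p_J-1\le\eta\pi_J,\qquad p_J\pi_J\le2/\eta,\qquad
\ell_J\ge\ell_{J^\pm}-3 .
\end{equation}
We reveal first the tree and the sign vectors, and then the numbers
$\omega$ in order of decreasing depth. Thus $\pi_J$, $p_J$ and all sets
$P$ and $T$ of $J$ are determined before the sample of $J$ is drawn.

\begin{lemma}\label{lem:blur}
The sets $\Xb_r:=\Xb^{(0,N]}_r$ have expected cost at most
$\mathrm{opt}+201\delta\sigma$.
\end{lemma}
\begin{proof}
Blurring raises the cost by at most $\zeta:=\sum_{J,r}|B_J(r)|$. The
nodes to which $g$ is local lie on $2D$ paths. Along a path,
$\sum_J|J|\min\{1,b/|J|\}^2\le8b$ for every $b\ge0$. Since
$|J|\le4|J^\pm|$, the terms $(\pi_{J^-}+\pi_{J^+})/8$ contribute at
most half of $\sum_J|J|\pi_J$. Hence
\[
\sum_J|J|\pi_J\le32D\Bigl(\sum_gH_g+4\sigma/\delta^2+\zeta\Bigr).
\]
Each $B_J(r)$ involves at most $2s$ gaps. So~\eqref{eq:gap}
and~\eqref{eq:rate} yield
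\[
\E\zeta\le4s\eta\,\E\sum_J|J|\pi_J
\le\frac{\delta^3}{10}\bigl(5\sigma/\delta^2+\E\zeta\bigr).
\]
Thus $\E\zeta\le\delta\sigma$, and Lemma~\ref{lem:chain}(i) completes
the proof.\qed
\end{proof}

\subsection{Short descriptions}

\begin{lemma}\label{lem:code}
There is a polynomial-time decoder, which knows only the lanes, the
list, the sign vectors and the numbers $\omega$, with the following
property. With probability at least $3/4$, every one of the sets
$\Xb_1,\dots,\Xb_N$ is its output on some string of $O(\log z)$ bits.
\end{lemma}
\begin{proof}
Fix $r$. All nodes in this proof contain $r$, and we write $\Delta_J$
and $B_J$ for $\Delta_J(r)$ and $B_J(r)$. An integer $x$ is written
with $O(\log(2+|x|))$ bits in a prefix code.

\smallskip\noindent\emph{The string.}
It begins with the depth of the leaf $\{r\}$ and the place of $C_r$ in
$\LL$. For each lane $j$ it names the last set $L_j$ of this lane at a
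position $\le r$, or $\emptyset$ if there is none. For the mirror image
it also names the first set at a position $\ge r$, or $G$. For each
inner node $J$ it gives the child containing $r$, the number of marks,
their lanes, which of them are gates, the table, and the changes in
$\log\nu_J$ and $\ell_J$ relative to that child. The former change is
$0$ or $1$. The absolute values of the latter sum to $O(\log z)$
by~\eqref{eq:rate}. So far this takes $O(\log z)$ bits, and it lets the
decoder compute all signatures and samples.

The decoder computes $\Xb^J_r$ from the leaf upwards. We treat a node
with $r\in J^-$, the other case being its mirror image throughout. The
set $P=\Xb^{J^-}_r$ is known. The string contains two kinds of
\emph{counts}, each being the number of sampled objects in some set $R$.
\begin{enumerate}
\item[(a)] Let $q$ be a right gate, of lane $j$. Let $J'\subsetneq J$
be the largest node that has $r$ in its left child and has a right gate
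$q'$ of lane $j$. Let $F$ be the larger of $L_j$ and the part of the
lane preceding the gap $\gap(P',q')$ that was formed at $J'$ with
$P':=\Xb^{(J')^-}_r$. If there is no such $J'$, let $F:=\emptyset$ and
call the count \emph{initial}. In both cases $F$ is a known initial
segment of the lane and $F\subseteq Y_q$. The count is for
$R:=P\cap(Y_q\setminus F)$.
\item[(b)] Let $q$ be a mark, of lane $j$. The count is for
$R:=P\cap T\cap(Y_q\sd L_j)$, and one more bit tells whether
$Y_q\subseteq L_j$. Here we put $J':=J$.
\end{enumerate}
The counts (a) tell which sampled objects of $P$ lie in the sets $Y_q$
of the right gates. This determines the gaps $\gap(P,q)$ and the
sampled objects of $P\cap T$. The counts (b) then determine the gaps
$\gap(P\cap T,q)$. Now let $g\in P$. If $g$ lies in a gap of the first
kind, it is removed. Otherwise the decoder knows whether $g\in T$. If
$g\notin T$, it stays, by Lemma~\ref{lem:sep}(iii). If $g\in T$, then
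either it lies in a gap of the second kind and is removed, or its
pattern is known and the table decides. So the decoder obtains
$\Xb^J_r$.

There are at most $2D$ initial counts, which take $O(\log z)$ bits. We
have to bound the others.

\smallskip\noindent\emph{The sets $R$.}
For a count that is not initial we have $R\subseteq Y_q\sd L_j$. Since
$q,r\in J$, all $g\in R$ are local to $J$. We claim that for each
$g\in R$ there is a node $J''$ with $J'\subseteq J''\subseteq J$ and
\begin{equation}\label{eq:claim}
g\in B_{J''}\qquad\text{or}\qquad 2b_g(J)\ge\kappa\Delta_{J''} .
\end{equation}

First observe: if $g\in P$ is missing from $Y_{r'}$ for $x$ positions
$r'\ge r$, then $2b_g(J)\ge\min\{x,\Delta_J\}$. Indeed,
$g\in\Xb^{J^-}_{r'}$ for all $r'\in[r,c]$. If $g\notin X^*_c$, then (B)
gives $b_g(J)\ge\Delta_J$. Otherwise (B) shows that at most $b_g(J)$
positions $r'\ge r$ have $g\notin X^*_{r'}$, so
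$x\le b_g(J)+\sigma_g\le2b_g(J)$.

In case (b) the object $g$ is noisy, so that $b_g(J)>|J|$, or it is
missing from the set of a right gate. By (G) and the
observation,~\eqref{eq:claim} holds with $J''=J$. In case (a), if
$g\notin Y_{q'}$, the same argument gives~\eqref{eq:claim} with
$J''=J'$, because $\Delta_{J'}\le\Delta_J$. If $g\in Y_{q'}$, then
$g\notin F$ implies $g\in\gap(P',q')$, and so $g\notin\Xb^{J'}_r$. As
$g\in P$, the object was added at a node $J''$ with
$J'\subsetneq J''\subsetneq J$. There $r$ lies in the right child $V$,
and $g\notin\Xb^V_r$, and $g\in Z_{J''}\cup B_{J''}$. If
$g\in Z_{J''}$, then $\Xb^{J''}$ and $\Xb^V$ disagree on $g$ at the
first $\Delta_{J''}$ positions of $V$. Applying (B) to both gives
$2b_g(J)\ge\Delta_{J''}$. This proves the claim.

By the definition of $\pi_J$, at most
$\pi_J\bigl(2|J|/(\kappa\Delta_{J''})\bigr)^2$ local objects satisfy
the second alternative of~\eqref{eq:claim}. If $J''$ lies $i(J'')$
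levels below $J$, then $|J|\le4^{i(J'')}|J''|$ and
$p_J\le8^{i(J'')}p_{J''}$. With~\eqref{eq:rate} we obtain
\begin{equation}\label{eq:R}
p_J|R|\le\sum_{J'\subseteq J''\subseteq J}16^{i(J'')}
\Bigl(\frac8{\eta\kappa^2}\Bigl(\frac{|J''|}{\Delta_{J''}}\Bigr)^2
+p_{J''}|B_{J''}|\Bigr).
\end{equation}

\smallskip\noindent\emph{The length.}
For each inner node put
\[
W_J:=1+p_J|B_J|+\sum_{\text{counts at }J}\frac{\text{count}}{1+p_J|R|},
\qquad t_J:=1+\log W_J+\log\frac{|J|}{\Delta_J}.
\]
A count is at most $W_J(1+p_J|R|)$. If it is not initial, then
by~\eqref{eq:R} it takes
$O\bigl(\sum_{J'\subseteq J''\subseteq J}t_{J''}\bigr)$ bits. For a
fixed lane and side, the ranges from $J'$ to $J$ in (a) share only
their ends. So these counts together take $O(\sum_Jt_J)$ bits.

The sets $R$ of $J$ are determined before the sample of $J$ is drawn.
Together with~\eqref{eq:gap}, this shows that $W_J$ has expectation at
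most $1+6s$, conditionally on everything revealed earlier. The depth is
$O(\log z)$, so $\E\prod_JW_J\le z^{O(1)}$. By Markov's inequality and
a union bound, with probability at least $3/4$ we have
$\sum_J\log W_J=O(\log z)$ for all $r$ at once.

Finally let $\beta_J:=\min\{r-u,v-r+1\}$ for $J=(u,v]$, and let $V$ be
the child of $J$ containing $r$. Then
$1\le\beta_V\le\min\{\beta_J,\Delta_J\}$. Moreover, one of $\Delta_J$
and $\beta_J$ is at least $|J|/8$, since both children have size at
least $|J|/4$. In both cases $|J|/\Delta_J\le8\beta_J/\beta_V$. The
product over the path telescopes, and
$\sum_J\log(|J|/\Delta_J)=O(\log z)$.\qed
\end{proof}

\begin{proposition}[Candidate Extents]\label{prop:family}
For fixed $D$ and $\eps$, a randomized algorithm computes from the
lanes and the list, in time polynomial in $z$, a family $\F$ of subsets
of $G$ with the following property. For each fixed sorted sequence,
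with probability at least $1/2$ the family contains nested sets of cost
at most $(1+\eps)\,\mathrm{opt}+\eps\sum_ga_g$.
\end{proposition}
\begin{proof}
Draw the sign vectors and the numbers $\omega$. Run the decoder on all
strings up to the length given by Lemma~\ref{lem:code}, discard
malformed ones, and collect the outputs. The sets $\Xb_r$ are nested
and so cost at least $\mathrm{opt}$. By Lemma~\ref{lem:blur} and
Markov's inequality they cost at most
$\mathrm{opt}+804\delta\sigma\le\mathrm{opt}+\eps\sigma$ with
probability at least $3/4$. They all lie in $\F$ with probability at
least $3/4$.\qed
\end{proof}

\section{Approximability}

A scaling lies \textbf{in} a family $\F$ if all members of its chains
do. To choose such a scaling we need not enumerate the distributions of
the attributes over the chains, because an extent can be close only to
sets of about its own size.

\begin{lemma}\label{lem:dp}
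Fix a type and $\gamma>0$. Given $\K$ and a family $\F$ containing a
maximal chain, one can find in polynomial time a scaling in $\F$ whose
error is at most $1+\gamma$ times the least error of a scaling in $\F$.
\end{lemma}
\begin{proof}
Let $U:=\lfloor n/2\rfloor$. A \emph{state} at time $u\in\{0,\dots,U\}$
consists of $d$ pairs $A_i\subseteq A'_i$ of members of $\F$ with
$|A_i|=u$ and $|A'_i|=n-u$. It may be followed by any state at time
$u+1$ in which each $A_i$ has grown and each $A'_i$ has shrunk. The
scalings in $\F$ are exactly the paths $S_0,\dots,S_U$ of states. Let
$f_m(S)$ be the least $|m'\sd A|$, where $A$ is a set of $S$ or the
complement of a set of an interordinal pair. The error of $m$ is
$e_m=\min_uf_m(S_u)$.

Along a path $f_m$ changes by at most one per step, and
$f_m(S_u)\ge|u-u_m|$ for $u_m:=\min\{|m'|,n-|m'|\}$. So if the minimum
is attained at $u^*_m$, then
\[
|u^*_m-u_m|\le e_m\le x_m\le2e_m,\qquad\text{where }x_m:=f_m(S_{u_m}).
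\]

Fix an integer $\lambda\ge\max\{4,7/\gamma\}$. For an offset
$o\in\{1,\dots,\lambda\}$ put $l_0:=1$ and
$l_i:=\lambda^{o+(i-1)\lambda}$ for $1\le i\le L$, where $L$ is least
with $l_L\ge2\lambda n$. For a shift $0\le\theta<l_L$ let $\Gamma_i$
consist of $0$, $U$ and the times congruent to $\theta$ modulo $l_i$. A
\emph{window} of level $i$ is a closed interval between consecutive
points of $\Gamma_i$. For $i\ge1$ it contains at most
$\lambda^\lambda+1$ points of $\Gamma_{i-1}$.

For each $m$ and $i\ge1$ fix a window $W\ni u_m$ of level $i$ and a
point $v\in W\cap\Gamma_{i-1}$ within $h:=l_{i-1}-1$ of $u_m$. Put
$y:=f_m(S_v)$, so that $|y-x_m|\le h$. Level $i$ is \emph{responsible}
for $m$ if $\lambda h\le y\le l_i/\lambda$. It then grants $m$ the
credit
\[
\max\Bigl\{0,\ y-h-\min_{u\in W\cap\Gamma_{i-1}}f_m(S_u)\Bigr\}\ \le\ x_m-e_m .
\]
A responsible level $i$ satisfies $3(l_{i-1}-1)\le x_m<l_i/2$, so there
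is at most one. Hence the \emph{value} of the path, defined as
$\sum_mx_m$ minus all credits, is at least its error.

The value is a sum of terms, each of which depends only on the states
at $W\cap\Gamma_{i-1}$ for one window $W$ of some level $i\ge1$. Here
$x_m$ is counted at level $1$. For every window and every pair of
states at its ends we compute the least sum of the terms of this window
and its subwindows. At level $0$ we only check that one state may
follow the other. At level $i\ge1$ we try all states at
$W\cap\Gamma_{i-1}$. Joining the at most two windows of level $L$ gives
a path of least value in polynomial time. We do this for all $o$ and
$\theta$ and keep the best path.

Now fix a path of least error and choose $o$ and then $\theta$
uniformly. Attributes with $x_m=0$ contribute nothing, so let
$x_m\ge1$. At most three powers of $\lambda$ lie strictly between
$x_m/(2\lambda)$ and $2\lambda x_m$. With probability at least
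$1-3/\lambda$ none of $l_1,\dots,l_L$ is among them. Then the least
$i\ge1$ with $l_i\ge2\lambda x_m$ has $h\le x_m/(2\lambda)$ and is
responsible. Its window misses $u^*_m$ with probability at most
$e_m/l_i\le1/\lambda$. If the window contains $u^*_m$, then $m$
contributes at most $e_m+3h\le(1+3/\lambda)e_m$ to the value. In all
cases it contributes at most $2e_m$. So the expected value is at most
$(1+7/\lambda)\sum_me_m$.\qed
\end{proof}

The lanes needed for Proposition~\ref{prop:family} are supplied by any
scaling found earlier. Even a poor one helps, as its error enters with
a small factor.

\begin{theorem}[Approximation Scheme]\label{thm:main}
For every fixed type $(d_1,d_2)$ and every fixed $\eps>0$ there is a
randomized polynomial-time algorithm which, given a formal context
$\K$, returns a scaling of this type whose error is at most
$(1+\eps)\err_{d_1,d_2}(\K)$ with probability at least $3/4$.
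\end{theorem}
\begin{proof}
We may assume that $\eps\le1$ is rational. Let $\gamma:=\eps/30$ and
$e^*:=\err_{d_1,d_2}(\K)$. We show how to turn any scaling, of error
$e_0$, into one of error at most
\begin{equation}\label{eq:step}
(1+5\gamma)e^*+4\gamma e_0 .
\end{equation}

\emph{The list.} Take the $d$ chains of the given scaling and the $d$
chains formed by their complements. As lanes use two copies of each, a
\emph{far} and a \emph{near} one. For every $m\in M$ and both
$C\in\{m',G\setminus m'\}$ choose one of these chains $\Lambda$ and an
index $t_0$ minimizing $a:=|C\sd\Lambda(t_0)|$. Note that $a$ is at
most the present error of $m$. Put into $\LL$
\begin{itemize}
\item the entry with the sets $C$, $\Lambda(t_0)$ and the far copy of
$\Lambda$, and
\item if $a>0$, the entries with the sets $C$, $\Lambda(t)$ and the
near copy, for all multiples $t\in[0,n]$ of $\lceil\gamma a\rceil$ with
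$|t-t_0|\le3a/\gamma$.
\end{itemize}
There are at most $7/\gamma^2$ near entries for $C$, each with
$|C\sd Y|\le4a/\gamma$. Hence $\sum_ga_g\le60e_0/\gamma^3$.

\emph{The sequences.} Fix an optimal scaling. Assign each attribute
$m$, of error $e$ in this scaling, to a chain $X$ such that
$|C\sd X(t^*)|=e$ for some $t^*$. Here $C=m'$, or possibly
$C=G\setminus m'$ if $X$ is interordinal. With $\Lambda$, $t_0$ and $a$
belonging to this $C$, we give $m$ an entry and a time $t$.
\begin{itemize}
\item If $a\le\gamma e$, take the far entry and the least $t$
minimizing $|\Lambda(t_0)\sd X(t)|$. Then
$|C\sd X(t)|\le e+2a\le(1+2\gamma)e$.
\item If $a>\gamma e$, then $|t^*-t_0|\le a+e\le2a/\gamma$. Round $t^*$
down to a multiple $t$ of $\lceil\gamma a\rceil$ and take the near
entry for $t$. Then $|C\sd X(t)|\le e+\gamma a$.
\end{itemize}
Order the entries assigned to $X$ by time, breaking ties by $|Y|$. This
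sequence is sorted. For near lanes that is clear. For far lanes note
that, for $t'<t$,
\[
|Y\sd X(t)|-|Y\sd X(t')|=t-t'-2\,|Y\cap(X(t)\setminus X(t'))|
\]
cannot increase when $Y$ grows, so the least minimizer cannot decrease.
The sets $X(t)$ show that the optima of the $d$ sequences sum to at
most $(1+2\gamma)e^*+\gamma e_0$.

\emph{One round.} Apply Proposition~\ref{prop:family} with $D=4d$ and
accuracy $\gamma^4/(60d)$. Unite $\{\emptyset,G\}$ with the families of
$\rho$ independent runs. With probability at least $1-d2^{-\rho}$ the
union contains nested sets for all $d$ sequences, of total cost at most
\[
(1+\gamma)(1+2\gamma)e^*+3\gamma e_0 .
\]
Fix an order on $G$. For all members $A,A'$ of the union and all $i$,
add the set consisting of $A$ and the first $i$ elements of $A'$. Every
chain in the union extends to a maximal chain in the enlarged family.
This family therefore contains a scaling whose error is at most the
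above cost. Lemma~\ref{lem:dp} finds one that
satisfies~\eqref{eq:step}.

\emph{Iteration.} Start with any scaling. Its error is at most
$|G||M|$. Perform $\lceil\log(2|G||M|/\eps)\rceil$ rounds, with $\rho$
so large that all succeed with probability at least $3/4$. The final
error is at most
\[
\frac{1+5\gamma}{1-4\gamma}\,e^*+\frac\eps2\le
\Bigl(1+\frac\eps2\Bigr)e^*+\frac\eps2 .
\]
For $e^*\ge1$ this is at most $(1+\eps)e^*$. For $e^*=0$ the error is
less than one and hence zero.\qed
\end{proof}

The error of a scaling is easy to compute, so repetition makes the
failure probability exponentially small.

\begin{corollary}
Fix $d$ and $\eps>0$. Given $\K$ and $e$ with $\osd_e(\K)\le d$, one
can compute in randomized polynomial time a number $d'$ with
\[
\osd_{(1+\eps)e}(\K)\le d'\le\osd_e(\K),
\]
together with $d'$ ordinal scales of error at most $(1+\eps)e$. The
same holds for $\isd$ and interordinal scales.
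\end{corollary}
\begin{proof}
Take the least $d'\le d$ for which the repeated algorithm returns an
error of at most $(1+\eps)e$.\qed
\end{proof}

Three restrictions in Theorem~\ref{thm:main} are needed. Recall
from~\cite{GHH} that in a \emph{view} of a context each attribute
extent is an intersection of attribute extents of that context.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(i)] For every fixed type, computing $\err_{d_1,d_2}$ is NP-hard.
\item[(ii)] There is an $\eps_0>0$ such that, with $d$ as part of the
input, approximating $\err_{d,0}$ or $\err_{0,d}$ within $1+\eps_0$ is
NP-hard.
\item[(iii)] It is NP-hard to approximate within any constant factor
the number of flips needed to turn $\K$ into a view of a context
derived with three ordinal scales. The same holds for turning $\K$ into
a context of ordinal scaling dimension at most three.
\end{enumerate}
\end{proposition}
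\begin{proof}
For (i) and (ii) it suffices to treat ordinal scales. To see this, add
$|G||M|+1$ objects having all attributes and as many having none. In a
scaling of error at most $|G||M|$, the sets matched to two attributes
can then neither be disjoint nor cover all objects. So each
interordinal chain is used in one direction only, and
$\err_{d_1,d_2}$ of the new context equals $\err_{d,0}(\K)$.

(i) Deciding $\err_{1,0}(\K)\le e$ is
NP-complete~\cite[Corollary~3.9]{DDLS}. Add $d-1$ attributes and $d$
blocks of $e+1$ objects. The first block has exactly the old
attributes, and each other block has exactly one new attribute of its
own. With error at most $e$, no new attribute can share a chain with
another attribute. Thus the new context has $\err_{d,0}\le e$ iff
$\err_{1,0}(\K)\le e$.

(ii) For some $\alpha>0$ it is NP-hard, given a cubic graph $(V,E)$ and
$k$, to distinguish whether there is a vertex cover of size $k$ or none
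of size at most $(1+\alpha)k$~\cite{CC}. We may assume $k\ge|E|/3$.
Replace each vertex by $t:=\lceil4/\alpha\rceil$ copies and each edge
by all $t^2$ edges between the copies of its ends. Take the new
vertices as objects, the new edges as attribute extents, and $d:=tk$.
In the first case, chains beginning with the copies of the cover have
error at most $t^2|E|$.

In the second case consider any $d$ chains $X$, and let $x_v$ be the
fraction of the copies of $v$ that occur as some $X(1)$. Pick each
$v\in V$ independently with probability $x_v$ and add one end of each
uncovered edge. This is a vertex cover, so
$\sum_{vw\in E}(1-x_v)(1-x_w)>\alpha k$. The distance from a new edge
to a chain $X$ is at least one if the edge contains $X(1)$, and at
least two otherwise. The only exceptions are $X(2)$ and
$X(3)\setminus X(1)$, which save one each. The error is therefore at
least $t^2|E|+\alpha kt^2-2tk\ge(1+\alpha/6)t^2|E|$.

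(iii) A context is such a view iff its incidence is an intersection of
three Ferrers relations, that is, of relations with nested columns.
Deciding this is NP-complete~\cite{Yan}, so it is hard to decide
whether the first number is zero. For the second, take $t$ copies of
every attribute and add $3n$ arbitrary attributes. If $\K$ is such a
view, at most $3n^2$ flips turn the added attributes into the members
of three suitable chains, which then contain all meet-irreducible
extents. Otherwise each of the $t$ copies of $\K$ must be changed,
since a context of ordinal scaling dimension at most three is such a
view. Now let $t$ be a large multiple of $n^2$.\qed
\end{proof}

\section{Small Case Study}

We illustrate the error with the standard context of the drive concepts
used in~\cite{GHH}, which is small enough to be solved by hand. Write
$c,a,m,r,f$ for the conventional, all-wheel, mid-engine, rear-wheel and
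front-wheel drive. Complementing all attributes does not change the
least error. The complements of the six attribute extents are
\[
\{c\},\ \{r\},\ \{f\},\ \{c,a\},\ \{a,m\},\ \{m,r\},
\]
and the least errors are as follows.
\[
\begin{array}{c|cccc}
d&\ 1\ &\ 2\ &\ 3\ &\ 4\ \\\hline
\err_{d,0}&5&2&1&0\\
\err_{0,d}&3&0&0&0
\end{array}
\]
The ordinal values are attained by the order $c,a,m,r,f$, to which one
adds successively orders beginning with $r,m$, with $a,m$, and with
$f$. They are optimal. A chain contains only one singleton and one
pair, so $\err_{d,0}\ge6-2d$, and the six sets have width four. A
single chain containing two of the sets has distance at least two from
$\{m,r\}$ or from $\{c,a\}$.

The interordinal scale $c,a,f,m,r$ has error three. Up to reversal it
is the only one that represents four of the sets exactly, and none
represents more. The scale $a,m,c,r,f$ supplies the remaining two. So
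two extent ladders suffice for this context, one fewer than stated
in~\cite{GHH}. On the ordinal side, tolerating two of the thirty
entries halves the dimension.

\section{Discussion and Future Work}

Theorem~\ref{thm:main} places the problem in polynomial time, but its
exponent grows very quickly with $d$ and $1/\eps$, and the algorithm is
not meant to be run as it stands. We do not know whether the exponent
can be made independent of $\eps$ for two or more scales, or whether
the randomness can be removed.

We have counted wrong entries. The conceptual scaling error
of~\cite{HH}, which~\cite{GHH} mentions as one possible measure, counts
extents instead. Our results do not apply to it, nor to the problem of
covering the most concepts by a given number of scales. For views,
Proposition~\ref{prop:limits} excludes an approximation with three
ordinal scales, and the case of two remains open.

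Proposition~\ref{prop:family} does not depend on how the attributes are
distributed over the chains. It may therefore also be useful when a
pre-scaling restricts this distribution. Only Lemma~\ref{lem:dp} and
the iteration would have to be adapted.

\section{Conclusion}

We extended the ordinal and interordinal scaling dimensions to data
with wrong entries. For any fixed number of scales, a nearly best
explanation of an arbitrary formal context can be found in randomized
polynomial time, with a guarantee relative to the optimal error,
however small that is. The proof rests on a polynomial family of
candidate extents that is computed before the attributes are assigned
to scales. The corresponding problems for the exact optimum, for an
unbounded number of scales and for views are NP-hard.

\end{document}
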